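\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\hspace{2ex}\emph{Proof}.\hspace{1ex}}{\hfill$\Box$}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Graphs that Force Strict Rigid-Body Motion for Multiple Non-holonomic Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers forward-moving unicycles on a connected directed graph, where each edge fixes the position of one vehicle in the body frame of another. We ask when these constraints alone force a strict rigid-body motion, with no restriction to equal or constant speeds. Firstly, an algebraic sufficient condition is derived by a degeneration argument. Secondly, we prove that if every vehicle has a parent and no offset is purely lateral, then the group can only rotate about a fixed center or translate along a line, and the offsets determine its shape and turning radii uniquely. No genericity is needed. In particular, a directed ring of $n\geq4$ unicycles cannot deform, although a non-collinear ring of fully actuated vehicles has $n-3$ internal degrees of freedom. Thirdly, for almost every circular target formation, we show that strict rigid-body motion is forced if and only if every leader lies in the 2-core of the graph. An example shows that the last result does not extend to all targets.
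\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{basic} question in formation control is which local constraints hold a whole group together. For point agents in the plane, rigidity theory answers it, and $2n-3$ distances are needed for $n$ agents in generic position \cite{anderson}. There are versions for body-frame bearings on $SE(2)$ \cite{zelazo} and recent generic results on directed sensing \cite{theran}. These theories allow each agent to be displaced in any direction. A wheeled robot or a fixed-wing aircraft cannot move sideways, so a deformation that the constraints allow may be one that the vehicles cannot perform.

Peng, Sun, Guo and Geng \cite{peng} study unicycles that keep fixed positions in one another's body frames. They call a motion a \emph{strict rigid-body motion} if this holds for every pair of vehicles. They show that, apart from parallel and straight line formations, such a motion requires all vehicles to travel on circles. Their controller uses a directed tree, and it yields a strict motion under the \emph{assumption} that the leader keeps a constant curvature. If the leader steers otherwise, all edge constraints can remain satisfied while the formation deforms. Other topologies, including leaderless ones, are mentioned in \cite{peng} but not analyzed. This suggests the following question. \emph{For which graphs do the edge constraints themselves force a strict rigid-body motion?}

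Several lines of work are close to this question. Hierarchical unicycle formations and their internal dynamics are treated in \cite{consolini}. The feasibility tests in \cite{tabuada,sun} apply to general graphs. They solve linear equations for the velocities at a given configuration, and do not determine which trajectories can remain on the singular set where extra solutions appear. Circular and rectilinear relative equilibria are well understood for vehicles of equal speed \cite{justh}, in particular under cyclic pursuit \cite{marshall,galloway} and on a cycle with branches \cite{dey}. With equal speeds, however, a fixed distance and bearing already fix the relative heading on each edge separately. With free speeds this is false, and rigidity has to come from the graph as a whole. Concentric orbits are also derived in \cite{he}, from a rigidity condition imposed on the velocities. Finally, Zindler carousels \cite{bracho} are closed polygons with one no-slip constraint on each side, and they do change shape. Hence the question cannot be settled by counting constraints. We are not aware of an earlier answer even for a directed ring.

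Our proof examines complex configurations at infinity. This idea comes from the proof of the bellows conjecture \cite{connelly} and from the theory of flexible linkages \cite{grasegger,schicho}. A related method was used for Saari's conjecture on three bodies \cite{moeckel}. What is added here is a degeneration that preserves the no-slip equations and can therefore be repeated, and the observation that its final outcome is impossible on a directed cycle because of a sign.

The contributions, all for forward motions on connected graphs, are the following.
\begin{enumerate}
\item[1.] We define an explicit algebraic coincidence among the offsets, called a resonance. If all degrees are at least two and there is no resonance, then every motion is a rigid rotation about a fixed center or a straight translation (Theorem~\ref{thm:core}).
\item[2.] The same conclusion holds on every leaderless graph and for \emph{all} offsets with non-zero longitudinal components, and the shape and turning radii are unique (Theorem~\ref{thm:free}). For directed rings we also decide whether a motion exists.
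\item[3.] For almost every circular target, strict rigid-body motion is forced exactly when every leader lies on a cycle or on a path joining two cycles, with directions ignored (Theorem~\ref{thm:generic}). For these targets the least number of edges that suffices is $n$.
\end{enumerate}

Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:core} proves the algebraic condition, and Section~\ref{sec:graph} applies it to graphs without and with leaders. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:cls} concludes.

\section{Background and problem formulation}\label{sec:prob}

\subsection{Notations}

The plane is identified with $\CC$, and $\ii=\sqrt{-1}$. A configuration $g_j\in SE(2)$ consists of a position $p_j\in\CC$ and a heading $\tau_j=e^{\ii\theta_j}$. The relative configuration $g_j^{-1}g_k$ consists of $(p_k-p_j)/\tau_j$ and $\tau_k/\tau_j$.

A graph $G=(V,E)$ is directed, has $n\geq2$ vertices, and has no loops or repeated edges. Two opposite edges are allowed and form a cycle of length two. For $(j,k)\in E$, we call $j$ a parent of $k$. A \emph{leader} has no parent, and a \emph{sink} has no child. The words degree, path, cycle, tree and connected ignore directions unless we say ``directed''. A vertex is \emph{reachable} from a set if a directed path, possibly of length zero, leads to it from that set.

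The \emph{core} (or 2-core) of $G$ is what remains after vertices of degree at most one are deleted repeatedly. The core of a tree is empty. For any other connected graph, the core is connected and consists of the cycles and the paths joining them, and the rest of the graph consists of trees, each attached at one core vertex.

We use three standard facts from algebra \cite{eisenbud}.
\begin{itemize}
\item Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.
\item In characteristic zero, a derivation extends uniquely to an algebraic field extension.
\item A finite morphism of complex affine algebraic sets has an algebraic set as its image.
\end{itemize}

\subsection{Problem description}

Each vertex $j\in V$ is a vehicle with the kinematics
\begin{equation}\label{model}
\dot p_j=v_j\tau_j,\qquad \dot\tau_j=\ii\omega_j\tau_j .
\end{equation}
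The real inputs $v_j,\omega_j$ are measurable and locally bounded on a time interval of positive length. As in \cite{peng}, a \emph{task} $(G,c)$ prescribes the position of each vehicle in the body frame of each of its parents:
\begin{equation}\label{task}
p_k-p_j=c_{jk}\tau_j,\qquad (j,k)\in E .
\end{equation}
The constant \emph{offset} $c_{jk}=a_{jk}+\ii b_{jk}$ has longitudinal part $a_{jk}$ and transverse part $b_{jk}$. An edge is \emph{lateral} if $a_{jk}=0$. Relative headings are not prescribed.

\begin{definition}
A \emph{motion} of the task is a solution of \eqref{model} that satisfies \eqref{task} at all times. It is \emph{forward} if $v_j>0$ almost everywhere (a.e.) for all $j$. It is \emph{strict} if $(p_k-p_j)/\tau_j$ is constant for all $j,k\in V$. A forward motion is \emph{steady} if all $g_j^{-1}g_k$ are constant and all curvatures $\kappa_j=\omega_j/v_j$ are constant a.e.
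\end{definition}

Strict motions are the strict rigid-body motions of \cite{peng}. A steady motion is a rotation about a fixed center or a translation along a line, at a possibly varying pace, and it is strict. The problem is to find the tasks whose forward motions are all strict.

Differentiating \eqref{task} gives, a.e.,
\begin{equation}\label{edge}
v_k\tau_k=(v_j+\ii c_{jk}\omega_j)\tau_j .
\end{equation}
The next lemma is essentially the adjoint orbit calculation of \cite{peng}.

\begin{lemma}\label{lem:edge}
Suppose two forward-moving vehicles satisfy $p_k-p_j=c\tau_j$ with a constant $c=a+\ii b$.

(i). If $j$ has constant curvature, then so does $k$, and $\tau_k/\tau_j$ is constant.

(ii). If $a\neq0$ and $\tau_k/\tau_j$ is constant, then $j$ has constant curvature.

(iii). If $a=0$, then $\tau_k/\tau_j$ is constant and equals $\pm1$.
\end{lemma}

\begin{proof}
In (i), equation \eqref{edge} reads $v_k\tau_k/\tau_j=v_j(1+\ii c\kappa_j)$. Since both speeds are positive, $\tau_k/\tau_j$ is constant. Thus $\omega_k=\omega_j$ and $v_k=|1+\ii c\kappa_j|v_j$, which proves (i).

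With $\phi=\theta_k-\theta_j$, equation \eqref{edge} is equivalent to
\begin{equation}\label{real}
v_k\sin\phi=a\omega_j,\qquad v_k\cos\phi=v_j-b\omega_j .
\end{equation}
In (ii), both $\omega_j$ and $v_j$ are therefore constant multiples of $v_k$. In (iii), the continuous function $\sin\phi$ vanishes a.e., hence everywhere.
\end{proof}

By (i), a forward motion on a connected graph is steady as soon as every vertex is reachable from a vehicle of constant curvature.

\begin{rmk}
On a directed ring $1\to2\to\cdots\to n\to1$ without lateral edges, \eqref{real} shows that non-zero velocities exist exactly when
\begin{equation}\label{singular}
\prod_{j=1}^n\Big(\cos\phi_j+\frac{b_{j,j+1}}{a_{j,j+1}}\sin\phi_j\Big)=1,
\end{equation}
where $\phi_j=\theta_{j+1}-\theta_j$. This is a single equation on a space of shapes whose dimension is in general $n-3$. The difficulty is to decide whether a trajectory can change shape while \eqref{singular} continues to hold.
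\end{rmk}

\section{An algebraic condition for rigid-body motion}\label{sec:core}

\subsection{Resonances and formal motions}

In a rigid rotation with angular speed $\omega$, equation \eqref{edge} shows that the signed radii $\rho_j=v_j/\omega$ satisfy
\begin{equation}\label{radius}
\rho_k^2=(\rho_j-b_{jk})^2+a_{jk}^2 .
\end{equation}
We shall see that a deformation can occur only if these equations have a special complex solution.

\begin{definition}\label{def:res}
A \emph{resonance} of $(G,c)$ is a connected subgraph $H$ with at least one edge, together with numbers $\rho_k\in\CC$ on its vertices, such that \eqref{radius} holds on every edge of $H$, at least one $\rho_k$ is zero, and $\rho_k=0$ at every vertex of degree one in $H$.
\end{definition}

In the rest of this section, $G$ is connected and all its degrees are at least two. A vertex that is not a sink is called a \emph{body}, and $B$ is the set of bodies. A body $j$ \emph{holds} the vertex $k$ if $(j,k)\in E$ or $k=j$. We put $c_{jj}=0$. Every vertex has a holder. When $j$ holds $k$, define
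\begin{equation*}
\alpha_{jk}=v_j+\ii c_{jk}\omega_j,\qquad
\beta_{jk}=v_j-\ii\bar c_{jk}\omega_j ,
\end{equation*}
so that
\begin{equation}\label{product}
\alpha_{jk}\beta_{jk}=(v_j-b_{jk}\omega_j)^2+a_{jk}^2\omega_j^2 .
\end{equation}
Along a motion, $\alpha_{jk}\tau_j$ equals $\dot p_k$, and $\beta_{jk}/\tau_j$ is its complex conjugate. The following definition keeps these relations outside a set $Z$ and weakens them on $Z$.

\begin{definition}
A \emph{formal motion} with \emph{cut set} $Z\subseteq V$ consists of a field $K\supseteq\CC$ and elements $\tau_j,v_j,\omega_j\in K$, $j\in B$. All $\tau_j$ are non-zero, at least one $v_j$ or $\omega_j$ is non-zero, and the following hold.

(F1). There is a $\CC$-linear derivation $D$ from the subfield $L=\CC(\tau_j:j\in B)$ to $K$ with $D\tau_j=\ii\omega_j\tau_j$.

(F2). For $k\notin Z$, neither $\alpha_{jk}\tau_j$ nor $\beta_{jk}/\tau_j$ depends on the holder $j$ of $k$.

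(F3). For $k\in Z$, one has $\alpha_{jk}\beta_{jk}=0$ for every holder $j$.

The formal motion is \emph{locked} if $\tau_j/\tau_l\in\CC$ whenever $j$ and $l$ hold a common vertex outside $Z$.
\end{definition}

By (F2) and (F3), the element $Q_k=\alpha_{jk}\beta_{jk}$ never depends on the holder $j$. It plays the role of the squared speed of $k$.

\subsection{Rigidity analysis}

Three lemmas lead from a deforming motion to a resonance.

\begin{lemma}\label{lem:formal}
Suppose two bodies $j,l$ hold a common vertex, and $\tau_j/\tau_l$ is not constant along some motion. Then there is a formal motion with empty cut set that is not locked.
\end{lemma}

\begin{proof}
Let $S_0$ be the set of times at which all states are differentiable, \eqref{model} holds, and $\omega_j\neq\omega_l$. It has positive measure. For $S\subseteq S_0$ of positive measure, let $I(S)$ be the ideal of complex polynomials in $(\tau_m,v_m,\omega_m)_{m\in B}$ that vanish along the motion a.e.\ on $S$. The polynomial ring is Noetherian, so we can choose $S$ such that $I=I(S)$ is maximal among these ideals.

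The ideal $I$ is prime. Indeed, $1\notin I$, and if a product lies in $I$, then one factor vanishes on a subset $S'\subseteq S$ of positive measure. That factor lies in $I(S')$, which contains $I$ and hence equals $I$.

Let $K$ be the fraction field of the quotient by $I$. The elements $\tau_m$ and $\omega_j-\omega_l$ are non-zero in $K$. Condition (F2) holds for all $k$, because these identities hold along the motion.

Let $P\in I$ involve only the $\tau_m$. The function $P(\tau(t))$ vanishes on a subset of full measure in $S$. Its derivative vanishes at every non-isolated point of that subset. Therefore
\begin{equation*}
\sum_{m\in B}\ii\omega_m\tau_m\frac{\partial P}{\partial\tau_m}\in I .
\end{equation*}
So this operator induces a derivation $D:L\to K$ as in (F1). Finally, $D(\tau_j/\tau_l)=\ii(\omega_j-\omega_l)\tau_j/\tau_l\neq0$, and thus $\tau_j/\tau_l\notin\CC$.
\end{proof}

\begin{lemma}\label{lem:cut}
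If a formal motion with cut set $Z$ is not locked, then there is a formal motion whose cut set strictly contains $Z$.
\end{lemma}

\begin{proof}
\emph{Firstly,} we may assume $K=L$. Choose an $L$-linear map $\lambda:K\to L$ that does not annihilate all $v_j,\omega_j$, and replace $v_j,\omega_j,D$ by $\lambda(v_j),\lambda(\omega_j),\lambda\circ D$. Conditions (F1) and (F2) are $L$-linear in these data, and (F3) says that one of two linear forms vanishes. All three are preserved, and the $\tau_j$ are unchanged.

\emph{Secondly,} we expand in series. Choose holders $j_0,l_0$ of some $k_0\notin Z$ with $x_1=\tau_{j_0}/\tau_{l_0}\notin\CC$. Complete $x_1$ to a transcendence basis $x_1,\dots,x_d$ of $L$ over $\CC$, taking $x_2,\dots,x_d$ among the $\tau_j$. Let $F$ be an algebraic closure of $\CC(x_2,\dots,x_d)$. Since $L$ is finite over $\CC(x_1,\dots,x_d)$, it embeds over this field in the Laurent series field $F((y))$, where $y^N=x_1$ for some $N\geq1$.

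Define derivations of $F((y))$ as follows. Put $\partial_1=N^{-1}y\,d/dy$. For $r\geq2$, let $\partial_r$ act on each coefficient by the extension of $x_r\partial/\partial x_r$ to $F$. Each $\partial_r$ acts term by term and maps $Fy^m$ into itself. With $\mu_r=Dx_r/x_r$, the derivations $D$ and $\sum_r\mu_r\partial_r$ agree on $x_1,\dots,x_d$, hence on $L$. Thus
\begin{equation}\label{derivation}
\sum_{r=1}^d\mu_r\partial_r\tau_j=\ii\omega_j\tau_j,\qquad j\in B.
\end{equation}
Multiply all $v_j,\omega_j,\mu_r$ by one power of $y$, so that the least order in $y$ among the $v_j,\omega_j$ is zero. This preserves \eqref{derivation}, (F2) and (F3). Each $\mu_r$ equals $\ii(\omega_{j_0}-\omega_{l_0})$ or some $\ii\omega_j$. Hence all $\mu_r,\alpha_{jk},\beta_{jk}$ have non-negative order.

\emph{Finally,} we take leading terms. Let $v_j^\circ,\omega_j^\circ,\mu_r^\circ,\alpha_{jk}^\circ,\beta_{jk}^\circ$ denote the terms of order zero. The $v_j^\circ,\omega_j^\circ$ are not all zero. Let $m_j$ be the order of $\tau_j$, and let $\tau_j^\circ\in Fy^{m_j}$ be its lowest term. The terms of order $m_j$ in \eqref{derivation} give
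\begin{equation*}
D^\circ\tau_j^\circ=\ii\omega_j^\circ\tau_j^\circ,\qquad
D^\circ=\sum_r\mu_r^\circ\partial_r .
\end{equation*}
So the new data satisfy (F1) in the field $F((y))$.

Let $Z^\circ$ consist of $Z$ and all vertices whose holders do not all have the same $m_j$. It contains $k_0$, since $m_{j_0}-m_{l_0}=N$. For $k\notin Z^\circ$, the terms of order $m_j$ and $-m_j$ in the two identities of (F2) give (F2) for the new data. For $k\in Z$, the terms of order zero give (F3).

It remains to consider $k\in Z^\circ\setminus Z$. Given a holder $j$, choose a holder $l$ with $m_l\neq m_j$. By (F2),
\begin{equation*}
\alpha_{jk}=\alpha_{lk}\,\tau_l/\tau_j,\qquad
\beta_{jk}=\beta_{lk}\,\tau_j/\tau_l .
\end{equation*}
If $m_l>m_j$, then $\alpha_{jk}^\circ=0$. If $m_l<m_j$, then $\beta_{jk}^\circ=0$. Hence (F3) holds at $k$, and the new data form a formal motion with cut set $Z^\circ$.
\end{proof}

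\begin{lemma}\label{lem:locked}
If there is a locked formal motion with a non-empty cut set, then $(G,c)$ has a resonance.
\end{lemma}

\begin{proof}
Call two bodies \emph{linked} if they hold a common vertex $k$ with $Q_k\neq0$. Such a vertex is outside $Z$. Since the formal motion is locked, (F1) shows that linked bodies have the same $\omega_j$. Take a body with $(v_j,\omega_j)\neq(0,0)$, and let $B'$ consist of it and all bodies joined to it by a chain of links. Write $\omega$ for their common $\omega_j$.

Let $H$ be the subgraph formed by all edges $(j,k)$ with $j\in B'$. It has at least one edge, it is connected, and its vertices are those held by members of $B'$. If a vertex $k$ of $H$ has $Q_k\neq0$, then all its holders lie in $B'$, so all edges of $G$ at $k$ belong to $H$. This has two consequences. First, $Q_k=0$ at every vertex of degree one in $H$. Second, $Q_k=0$ at some vertex of $H$. Otherwise $H=G$ by connectedness, which contradicts $Z\neq\emptyset$.

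Suppose $\omega=0$. Then $Q_k=v_j^2$ whenever $j\in B'$ holds $k$. So $v_j^2$ has the same value on all of $B'$, and this value is non-zero by the choice of $B'$. Then no $Q_k$ vanishes on $H$, a contradiction.

Thus $\omega\neq0$. Put $\rho_j=v_j/\omega$ for $j\in B'$. For every other vertex $k$ of $H$, let $\rho_k$ be a square root of $Q_k/\omega^2$ in an algebraic closure of $K$. Since each body holds itself, $\rho_k^2=Q_k/\omega^2$ on all of $H$. Now \eqref{product} gives \eqref{radius}, and the $\rho_k$ vanish where required. Equation \eqref{radius} is a monic quadratic equation in either unknown. Starting from a vertex with $\rho_k=0$ and moving through $H$, we conclude that all $\rho_k$ lie in $\CC$.
\end{proof}

The main result of this section follows.

\begin{thm}\label{thm:core}
Let $G$ be connected with all degrees at least two. If $(G,c)$ has no resonance, then every forward motion is steady.
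\end{thm}

\begin{proof}
Suppose two bodies holding a common vertex have a non-constant relative heading. Apply Lemma~\ref{lem:formal}, and then Lemma~\ref{lem:cut} for as long as the formal motion is not locked. The cut set grows at each step, so we arrive at a locked formal motion with a non-empty cut set. By Lemma~\ref{lem:locked} there is a resonance, a contradiction.

Hence bodies holding a common vertex have a constant relative configuration. By connectedness, so do any two bodies. Fix a body, say $1$. There are constants $z_k$ and $\sigma_j$ with
\begin{equation*}
p_k=p_1+z_k\tau_1\ \ (k\in V),\qquad \tau_j=\sigma_j\tau_1\ \ (j\in B).
\end{equation*}
If $\mathrm{Re}\,z_j\neq0$ for some body $j$, then vehicle $1$ has constant curvature by Lemma~\ref{lem:edge}(ii). Lemma~\ref{lem:edge}(i), applied to all pairs $(1,k)$, shows that the motion is steady.

Otherwise every body has $z_j\in\ii\mathbb{R}$, and $\sigma_j=\pm1$ by Lemma~\ref{lem:edge}(iii). Put $\rho_j=\ii z_j/\sigma_j\in\mathbb{R}$ for bodies and $\rho_k=|z_k|$ for sinks. On each edge, $\ii z_k/\sigma_j=\rho_j+\ii c_{jk}$, and taking squared moduli gives \eqref{radius}. Since $\rho_1=0$, this is a resonance with $H=G$, which is excluded.
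\end{proof}

\section{Graphs that force strict rigid-body motion}\label{sec:graph}

\subsection{Leaderless formations}

On a directed cycle, resonances are excluded by a sign.

\begin{lemma}\label{lem:ring}
A directed cycle without lateral edges has no resonance.
\end{lemma}

\begin{proof}
The subgraph $H$ of a resonance would be a directed path or the whole cycle. In both cases it contains a directed walk of positive length that starts and ends with $\rho=0$. But if $\rho_j$ is real, then \eqref{radius} gives $\rho_k^2\geq a_{jk}^2>0$, so $\rho_k$ is real and non-zero. The walk can therefore never return to the value zero.
\end{proof}

Lateral edges can be admitted under the following condition.

\begin{assumption}\label{ass}
The graph $G$ is connected, and every vertex is reachable from a directed cycle that has at least one non-lateral edge.
\end{assumption}

Assumption~\ref{ass} holds for every connected graph with no leader and no lateral edge, as one sees by following parents. It also holds for every strongly connected graph with at least one non-lateral edge.

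\begin{thm}\label{thm:free}
Under Assumption~\ref{ass}, the following properties hold.

(i). Every forward motion is steady, and hence strict.

(ii). Any two forward motions have the same relative configurations $g_j^{-1}g_k$ and the same curvatures $\kappa_j$.

(iii). Let $b_C$ be the sum of the $b_{jk}$ around a directed cycle $C$ that has a non-lateral edge. Every forward motion turns left if $b_C>0$, turns right if $b_C<0$, and is straight if $b_C=0$.
\end{thm}

\begin{proof}
Fix a forward motion and a cycle $C$ as in (iii). If $C$ has lateral edges, choose a lateral edge $(j,k)$ followed by a non-lateral edge $(k,l)$. By Lemma~\ref{lem:edge}(iii),
\begin{equation*}
p_l-p_j=(c_{jk}\pm c_{kl})\tau_j
\end{equation*}
with a constant sign. This offset has non-zero real part, so in particular $l\neq j$. Omitting $k$, we obtain a forward motion of a directed cycle with one lateral edge fewer. Repeating this step, we reach a directed cycle of length at least two without lateral edges. Its vehicles have constant curvature by Lemma~\ref{lem:ring} and Theorem~\ref{thm:core}. By Assumption~\ref{ass}, every vertex of $G$ is reachable from such a vehicle. Lemma~\ref{lem:edge}(i) now proves (i).

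In a steady motion all vehicles have one angular speed $\omega$. If $\omega=0$ a.e., then all headings are equal by \eqref{edge}. Summing \eqref{task} around $C$ gives $\sum_Cc_{jk}=0$, so $b_C=0$. Otherwise $\omega$ has a constant sign $s=\pm1$ a.e., and $v_j=r_j|\omega|$ with constants $r_j>0$. Then \eqref{edge} becomes
\begin{equation}\label{heading}
r_k\,\tau_k/\tau_j=r_j+\ii s c_{jk},
\end{equation}
and therefore $r_k=f_{jk}(r_j)$, where
\begin{equation}\label{map}
f_{jk}(r)=\sqrt{(r-sb_{jk})^2+a_{jk}^2}.
\end{equation}
We have $f_{jk}(r)\geq r-sb_{jk}$, with strict inequality on non-lateral edges. Summing around $C$ gives $sb_C>0$. This proves (iii).

By (iii), all forward motions are straight or all have the same $s$. In the straight case, (ii) follows from \eqref{task} and the equality of headings. In the other case, note that $|f_{jk}(r)-f_{jk}(r')|\leq|r-r'|$, and the inequality is strict if $a_{jk}\neq0$ and $r\neq r'$. The composition of these maps around $C$ thus has at most one fixed point. This determines the radii on every such cycle, and then all radii by \eqref{map}. Equation \eqref{heading} determines the relative heading on each edge. Since $G$ is connected and $\kappa_j=s/r_j$, this proves (ii).
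\end{proof}

\begin{rmk}
If all edges of a connected graph are lateral, then every forward motion is strict by Lemma~\ref{lem:edge}(iii). This is the parallel formation of \cite{peng}, whose curvature may vary. Consequently, on a strongly connected graph every forward motion is strict, \emph{whatever the offsets are}.
\end{rmk}

For a ring, the existence of a motion can be decided as well.

\begin{proposition}\label{prop:ring}
Let $G=C$ be the directed ring with offsets $c_j=c_{j,j+1}$, indices modulo $n$, and at least one non-lateral edge.

(i). If $b_C=0$, a forward motion exists if and only if $\sum_jc_j=0$.

(ii). If $b_C\neq0$, put $s=\mathrm{sign}\,b_C$. The equations $r_{j+1}=|r_j+\ii sc_j|$ have exactly one real solution. A forward motion exists if and only if $\prod_j(r_j+\ii sc_j)$ is real and positive.
\end{proposition}

\begin{proof}
In (i), necessity was shown above. For sufficiency, translate the closed polygon with all headings equal.

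In (ii), the composition $f$ of the maps \eqref{map} satisfies $f(0)\geq0$ and $f(r)-r\to-|b_C|$ as $r\to\infty$. So it has a fixed point, which is unique as above. Multiplying \eqref{heading} around the ring proves necessity. Conversely, if the product is positive, then all $r_j$ are positive and the product equals $\prod_jr_j$. Hence $\tau_1=e^{\ii st}$ and \eqref{heading} define unit headings consistently around the ring. The positions $p_j=-\ii sr_j\tau_j$ satisfy \eqref{model} and \eqref{task} with $v_j=r_j$ and $\omega_j=s$.
\end{proof}

A controller satisfies \eqref{task} only approximately. Theorem~\ref{thm:free} persists in the following form.

\begin{proposition}\label{prop:robust}
Let Assumption~\ref{ass} hold, and fix positive constants $T,v_-,v_+,w$. Consider solutions of \eqref{model} on $[0,T]$ with $v_-\leq v_j\leq v_+$ and $|\omega_j|\leq w$. Let $\Delta$ be the maximum of $|p_k-p_j-c_{jk}\tau_j|$ over all edges and times.

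(i). If the task has no forward motion, then $\Delta$ has a positive lower bound over all these solutions.

(ii). Otherwise, for every $\varepsilon>0$ there is $\delta>0$ such that, when $\Delta<\delta$, all $g_j^{-1}g_k$ stay within $\varepsilon$ of the values in Theorem~\ref{thm:free}(ii) throughout $[0,T]$.
\end{proposition}

\begin{proof}
Take any sequence of such solutions with $\Delta\to0$, translated so that $p_1(0)=0$. The states are uniformly Lipschitz, and they are uniformly bounded because $G$ is connected. Along a subsequence, the states converge uniformly and the inputs converge weak-$*$ in $L^\infty$. The limit satisfies \eqref{task}, the integral form of \eqref{model}, and $v_j\geq v_-$ a.e. It is thus a forward motion. This proves (i), and (ii) follows by contradiction from Theorem~\ref{thm:free}.
\end{proof}

\begin{rmk}
Apply Proposition~\ref{prop:robust} on the intervals $[t,t+T]$. Under Assumption~\ref{ass}, any controller that respects the input bounds and drives the edge errors to zero makes every relative configuration converge, including those of vehicles that share no edge.
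\end{rmk}

\subsection{Formations with leaders}

Arbitrary offsets on a graph with cycles need not admit any motion. We therefore take the offsets from a target. For $q\in(\CC\setminus\{0\})^n$, the \emph{circular formation}
\begin{equation}\label{circle}
p_j=q_je^{\ii t},\qquad \tau_j=\ii e^{\ii t}q_j/|q_j|
\end{equation}
is a forward motion of the task with offsets
\begin{equation}\label{offsets}
c_{jk}(q)=-\ii|q_j|\,(q_k/q_j-1).
\end{equation}
Every steady left turn has this form up to a translation and a change of pace. Right turns are the mirror images.

\begin{lemma}\label{lem:generic}
There is an open set $\Omega_n\subset(\CC\setminus\{0\})^n$ with complement of measure zero such that, for all $q\in\Omega_n$ and all graphs $G$ on $n$ vertices, $(G,c(q))$ has no lateral edge and no resonance.
\end{lemma}

\begin{proof}
Since $a_{jk}=|q_j|\,\mathrm{Im}(q_k/q_j)$, lateral edges occur only on a closed null set.

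Given a resonance, start at a vertex $k_0$ with $\rho_{k_0}=0$ and walk in its subgraph without repeating an edge. Stop on reaching another zero of $\rho$ or a vertex already visited. Until then the walk can continue, by Definition~\ref{def:res}. The edges traversed form a connected graph $H$ of one of two kinds. Either $H$ is a path, and we let $Y$ be its two ends, or $H$ has exactly one cycle, and we let $Y=\{k_0\}$. In both cases \eqref{radius} has a solution on $H$ that vanishes on $Y$. There are finitely many pairs $(H,Y)$, so we fix one.

Regard the $a_{jk},b_{jk}$ as independent complex variables. Equation \eqref{radius} is monic in each $\rho$, and $H$ is connected. Hence, modulo these equations and $\rho|_Y=0$, every $\rho_k$ is integral over $\CC[a,b]$. The projection of the solution set to the variables $(a,b)$ is therefore finite, and its image is an algebraic set. The map \eqref{offsets} is real analytic on a connected domain. So the set of $q$ for which a solution exists is either the whole domain or a closed null set. It suffices to find one $q$ without a solution.

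If $H$ is a path, mark one edge. Otherwise mark two edges that point the same way around the cycle. They exist by the pigeonhole principle if the cycle has length at least three, and a cycle of length two is directed. Removing the marked edges splits $H$ into two components. Put $q_j=1$ on one and $q_j=\ii$ on the other. Unmarked edges have offset zero, so $\rho^2$ is constant on each component. Marked edges have $a_{jk}=\pm1$.

For a path, $\rho$ vanishes on both components, which violates \eqref{radius} on the marked edge. In the other case, $\rho$ vanishes on the component of $k_0$. One marked edge leaves this component and makes $\rho$ real on the other. The second marked edge returns, and \eqref{radius} gives $0\geq1$. So there is no solution.
\end{proof}

\begin{thm}\label{thm:generic}
Let $q\in\Omega_n$, and let $G$ be any connected graph on $n$ vertices. The following statements are equivalent.

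(i). Every forward motion of $(G,c(q))$ is steady.

(ii). Every forward motion of $(G,c(q))$ is strict.

(iii). Every leader of $G$ lies in the core of $G$.

\noindent If (iii) fails, there are smooth non-strict forward motions on $[0,1]$ arbitrarily close to \eqref{circle}.
\end{thm}

\begin{proof}
Clearly (i) implies (ii). Assume (iii). Following parents from any vertex leads to a leader or to a directed cycle. Both lie in the core, so the core is non-empty and every vertex is reachable from it. By Lemma~\ref{lem:generic} and Theorem~\ref{thm:core}, the vehicles of the core have constant curvature in any forward motion. Lemma~\ref{lem:edge}(i) gives (i).

Now let $j$ be a leader outside the core. Let $(j,k)$ be the first edge on the path from $j$ to the core, or any edge at $j$ if $G$ is a tree. Removing this edge leaves $j$ in a component $\mathcal T$ that is a tree and does not contain $k$. Let all vehicles outside $\mathcal T$ follow \eqref{circle}. We construct the other trajectories on $[0,1]$ one edge at a time, beginning with $(j,k)$ and moving outward through $\mathcal T$.

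Consider an edge $(l,m)$. If the parent $l$ is already constructed, put
\begin{equation*}
p_m=p_l+c_{lm}\tau_l,\quad v_m=|\dot p_m|,\quad \tau_m=\dot p_m/v_m .
\end{equation*}
If the child $m$ is already constructed, use $a_{lm}\neq0$ to solve
\begin{equation*}
a_{lm}\dot\theta_l=v_m\sin(\theta_m-\theta_l),
\end{equation*}
and put $p_l=p_m-c_{lm}\tau_l$. Then \eqref{model} holds with $v_l=v_m\cos(\theta_m-\theta_l)+b_{lm}\dot\theta_l$. In these differential equations we use the initial headings of \eqref{circle}, except that $\eta$ is added to $\theta_j(0)$.

For $\eta=0$ the construction returns \eqref{circle}. By induction along $\mathcal T$, for small $|\eta|$ it is well defined, is smooth in $(t,\eta)$, and has positive speeds. The angle $\phi=\theta_k-\theta_j$ satisfies
\begin{equation*}
\dot\phi=1-(|q_k|/a_{jk})\sin\phi .
\end{equation*}
The equilibria of this equation are isolated, and the value for $\eta=0$ is one of them. So for small $\eta\neq0$, the relative position $(p_j-p_k)/\tau_k=-c_{jk}e^{-\ii\phi}$ is not constant. Thus (ii) fails, and the last assertion is proved as well.
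\end{proof}

\begin{rmk}
A tree always violates (iii), and a disconnected graph cannot force a strict motion. A single cycle through all vehicles satisfies (iii), however its edges are directed. For $q\in\Omega_n$, the least number of edges that forces a strict motion is therefore $n$. In particular, for the directed trees of \cite{peng}, one extra edge that closes a cycle through the leader turns the assumed constancy of the leader's curvature into a consequence of the task.
\end{rmk}

\section{Examples}\label{sec:ex}

\subsection{A ring of four vehicles}

Take the directed ring with offsets $2+\ii$, $3+2\ii$, $4+3\ii$ and $1+4\ii$. For fully actuated vehicles this is a flexible four-bar linkage. Here $b_C=10$, and for $r=(1,2,3,4)$ the numbers $r_j+\ii c_j$ are $2\ii,3\ii,4\ii,\ii$. Their product is $24$. By Proposition~\ref{prop:ring} and Theorem~\ref{thm:free}, the unicycles can move forward in exactly one way. They turn left on concentric circles of radii $1,2,3,4$, each a quarter turn ahead of its parent.

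\subsection{Regular rings are flexible to first order}

Theorem~\ref{thm:free} cannot be obtained by linearization. Let $n\geq4$, $\phi=2\pi/n$ and $\ii c_j=e^{\ii\phi}-1$. The steady motion is a regular polygon on the unit circle, and we take $v_j=\omega_j=1$. For perturbations $\eta_j$ of the heading angles and $u_j$ of the speeds, \eqref{real} linearizes to
\begin{align*}
u_{j+1}\sin\phi+(\eta_{j+1}-\eta_j)\cos\phi&=\dot\eta_j\sin\phi,\\
u_{j+1}\cos\phi-(\eta_{j+1}-\eta_j)\sin\phi&=u_j-(1-\cos\phi)\dot\eta_j .
\end{align*}
The closure of the polygon linearizes to $\sum_je^{\pm\ii j\phi}\eta_j=0$. For each $n$th root of unity $\zeta\notin\{1,e^{\pm\ii\phi}\}$, substitution shows that
\begin{equation*}
\eta_j=\zeta^j\exp\Big(\frac{\zeta-\cos\phi}{\sin\phi}\,t\Big),\qquad
u_j=\eta_j\tan\frac{\phi}{2}
\end{equation*}
solves all these equations. Real and imaginary parts give $n-3$ independent deformations. Thus every internal degree of freedom of the polygon survives to first order, while no exact forward motion deforms it.

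\subsection{A resonant formation that deforms}

The Zindler carousel \cite{bracho} shows that Theorem~\ref{thm:generic} needs an exceptional set. Place five sinks at the vertices $z_1,\dots,z_5$ of a pentagon with all sides of length $2$. Place a leader at the midpoint of each side, with heading $\sigma_m=(z_{m+1}-z_m)/2$, and join it to the two ends with offsets $\pm1$. The graph is a cycle of length ten, so it equals its core, and no edge is lateral. The regular pentagon gives a circular formation for this task.

With indices modulo five, let
\begin{equation*}
\dot z_m=h_m,\qquad h_m=-\frac{\sigma_m\sigma_{m+2}\sigma_{m+4}}{\sigma_{m+1}\sigma_{m+3}} .
\end{equation*}
Since $|h_m|=1$ and $h_mh_{m+1}=\sigma_m^2$, the numbers $h_m/\sigma_m$ and $h_{m+1}/\sigma_m$ are complex conjugates. Hence the side lengths are preserved. Each leader moves along its heading with speed $\mathrm{Re}(h_m/\sigma_m)$ and turns at the rate $-\mathrm{Im}(h_m/\sigma_m)$.

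For the counterclockwise regular pentagon, $h_m/\sigma_m=e^{-\ii\pi/5}$, so nearby motions are forward for a short time. For a nearby pentagon, equal turning rates make all $h_m/\sigma_m$ equal. Then all $\sigma_{m+1}/\sigma_m$ are equal, and the pentagon is regular. Every nearby non-regular pentagon therefore changes shape. The resonance required by Theorem~\ref{thm:core} is $\rho=(0,\ii,0)$ on the path through a leader and its two children.

\section{Conclusion}\label{sec:cls}

For forward-moving unicycles, cycles of body-frame position constraints can enforce the circular motion that must be assumed on a tree. On a connected leaderless graph without lateral edges, every forward motion is steady, and its shape and turning radii are unique. For almost every circular target, a connected graph forces strict rigid-body motion exactly when its core contains all leaders. Two questions about graphs with leaders are not settled here: which resonant tasks actually deform, and whether the steady motion in Theorem~\ref{thm:generic} is unique.

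\end{document}
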